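# SplitSampler: What It Costs to Chase a Heavy Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of heavy-tailed data is often wanted for its extremes, yet rejection sampling needs $1/P$ runs to draw from an event of probability $P$. We determine how much of this cost can be avoided at inference time. Consider a Gaussian diffusion model on $\mathbb R^d$ with $L^2$ score error $\varepsilon$, whose data obey a power-law radial tail bound. We give a training-free algorithm, **SplitSampler**, that samples the target conditioned on an extreme event using $\widetilde O(\sqrt d\,\varepsilon^2/P^2)$ network evaluations, plus an overhead polynomial in $d$ and $\log(1/P)$ for each fixed tail index. It needs only a membership test for the event. We prove that $\widetilde\Omega(\sqrt d\,\varepsilon^2/P^2)$ evaluations are necessary once $d$ exceeds a polylogarithm. There are therefore two thresholds: the model determines the tail when $\varepsilon\ll\sqrt P$, and the cost of reaching it becomes polylogarithmic in $1/P$ when $\varepsilon\lesssim P$. The tail condition is essential. For boundedly supported data, order $1/P$ evaluations can be necessary however small $\varepsilon>0$ is.

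## 1 Introduction

Diffusion models are increasingly asked to generate floods, heat waves and other extremes (Manshausen et al., 2026; Subedi et al., 2026). Their Gaussian noise appears poorly suited to this task. Proposed remedies change the noising process (Yoon et al., 2023; Pandey et al., 2024), learn a heavy-tailed initialization (Fassina et al., 2026), or correct the tail after training (Cherkaoui et al., 2026).

JumpSampler (Anonymous, 2026) asks whether sparse interventions in a frozen model are enough. It adds occasional Student-$t$ jumps and proves that the output has a polynomial tail while staying near the base sampler. The exponent of that tail is chosen by the user, and the theory does not compare the generated extremes with those of the data. This leaves the underlying question open:

> *Can a frozen Gaussian diffusion model be made to produce correctly distributed extremes of heavy-tailed data, and how many network evaluations does each one cost?*

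The cost of a typical sample is now understood. It ranges from about $\sqrt d$ to about $d$ evaluations, depending on the score error (Xun & Price, 2026; Chen et al., 2026; Wang & Zhang, 2026). For an event of probability $P$, rejection on top of these samplers gives a bound no better than $\sqrt d/P$. Steering can be much faster in experiments, but its variance guarantee depends on how close the guidance is to the unknown optimal one (Subedi et al., 2026). To our knowledge, no earlier method provably beats the $1/P$ rate from an $L^2$ score guarantee and a radial tail bound alone.

We answer the question as follows. The table concerns constant accuracy and a fixed tail index, and suppresses logarithms in the thresholds.

| Score error | Evaluations per extreme sample |
|---|---|
| $\varepsilon\gtrsim\sqrt P$ | no number suffices |
| $P\lesssim\varepsilon\ll\sqrt P$ | $\widetilde\Theta(\sqrt d\,\varepsilon^2/P^2)$, up to an additive $\mathrm{poly}(d,\log\frac1P)$ |
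| $\varepsilon\lesssim P$ | $\mathrm{poly}(d,\log\frac1P)$ |

Our contributions are these.

- **A sampler for extremes.** SplitSampler attains these bounds and also estimates the probability of the event to small relative error (Theorem 1 and Corollary 1). It requires no reward, retraining, Lipschitz condition or finite mean.
- **Matching lower bounds.** Its leading term is optimal in $d$, $\varepsilon$ and $P$, and its requirement on $\varepsilon$ is necessary, both up to logarithms (Theorems 2 and 3).
- **A separation in favor of heavy tails.** Without the tail condition, the Monte Carlo rate cannot be beaten in the worst case (Theorem 4).

## 2 Background

### 2.1 Diffusion Models as Gaussian Observations

We use the stochastic localization form of a diffusion model (Montanari, 2023). Let $Y\sim\mu$ be the data, let $B$ be an independent Brownian motion, and set
$$\theta_t=tY+B_t,\qquad 0\le t\le1 .$$
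Then $\theta_t/t$ is the data at noise level $t^{-1/2}$. The target is the early-stopped law $p=\mathrm{Law}(\theta_1)=\mu*\mathcal N(0,I_d)$. Taking the final noise level to be one is a choice of units. A smaller level enters our bounds only through a logarithm.

Write $\mathbb P$ for the law of this process and $\mathcal F_t$ for the filtration of $\theta$. On $\mathcal F_t$, the density of $\mathbb P$ with respect to Wiener measure is $F(\theta_t,t)$, where
$$F(\theta,t)=\int \ell_y(\theta,t)\,\mu(dy),\qquad \ell_y(\theta,t)=e^{\langle\theta,y\rangle-t|y|^2/2}.$$
The denoiser is $m=\nabla\log F$, so that $m_t:=m(\theta_t,t)=\mathbb E[Y\mid\mathcal F_t]$. The reverse SDE reads $d\theta_t=m_t\,dt+d\widetilde B_t$ for $t>0$, where $\widetilde B$ is an $\mathcal F_t$-Brownian motion.

### 2.2 Tail Sampling

A sampler may query a learned denoiser $\widehat m(\theta,t)$ at any $\theta\in\mathbb R^d$ and $t\in(0,1]$. It may also test membership in a measurable set $A$. Its goal is to approximate $p(\cdot\mid A)$ in total variation. Its cost is the largest number of queries to $\widehat m$ on any run. Throughout, $c$ and $C$ denote positive absolute constants.

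## 3 Method

### 3.1 Motivation

Let $W_t$ be the posterior probability that the current trajectory is heading for the tail. It is a martingale, so it reaches a level $\lambda$ with probability about $P/\lambda$. If we could observe it, we would clone a trajectory each time $W_t$ doubles. This is multilevel splitting (Kahn & Harris, 1951). The network does not report $W_t$, but three observations provide a substitute.

1. **The bulk looks like a polynomial.** At high noise, the denoiser of the bulk alone is a low-degree polynomial. Under a power-law tail bound, the error of this approximation is as small as the tail mass.
2. **The tail leaves a residual.** The volatility of $W_t$ is essentially the difference between the full denoiser and the bulk denoiser. Thus $W_t$ can reach $\lambda$ only after this residual has accumulated energy about $\lambda^2$.
3. **Score error limits how early we can act.** It can fake or cancel that much energy with probability $\varepsilon^2/\lambda^2$. This is below $P/\lambda$ exactly when $\lambda>\varepsilon^2/P$.

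We should therefore start splitting at $\lambda\approx\varepsilon^2/P$, with $\lambda/P\approx\varepsilon^2/P^2$ initial particles.

### 3.2 Splitting on Residual Energy

The particles are driftless Brownian motions, inspected at about $\sqrt d$ random times. Only the few that pass every level are handed to the ordinary sampler. Appendix B.1 specifies the parameters, the Gaussian design points $z_l$ and the balls $\mathcal D_t$.

**Algorithm 1** SplitSampler

1. **Draw the grids.** Let $\mathcal G$ be a Poisson process on $[t_0,T]$ with intensity $N\,dt/t$. Let $\mathcal G'=\{e^{-(i+\xi)h}:i=0,1,\dots\}$, with $\xi$ uniform on $[0,1]$.
2. **Calibrate.** For each $t\in\mathcal G$, fit a polynomial $b_t:\mathbb R^d\to\mathbb R^d$ of degree less than $k$, by least squares, to the values of $\widehat m(\cdot,t)$ at $\sqrt t z_1,\dots,\sqrt t z_M$.
3. **Search.** Start $n$ independent Brownian particles at the origin, each with $V=0$. At each $t\in\mathcal G$, in increasing order:
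   - Discard the particles outside $\mathcal D_t$.
   - For each remaining particle, add $\frac tN|\widehat m(\theta_t,t)-b_t(\theta_t)|^2$ to $V^2$.
   - When $V$ first reaches $\lambda_j=2^j\lambda_0$ with $0\le j<J$, replace the particle by two copies. They inherit its history and continue independently. Several levels may be crossed at once.
   - When $V$ reaches $\lambda_J$, remove the particle from the search and call it a *seed*.
4. **Refine.** Continue each seed as a Brownian motion until the next time in $\mathcal G'\cup\{1\}$. Then run Euler–Maruyama with drift $\widehat m$ on this grid until time $1$.
5. **Return** a uniformly chosen endpoint among the $Z$ that lie in $A$, or $0$ if $Z=0$.

The run stops and returns $0$ if $\#\mathcal G>2N\log(T/t_0)$, or if the total number of level crossings exceeds $n_{\max}$.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix an accuracy $\eta\in(0,1/4]$.

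**Assumption 1** (Score error)**.** *The function $\widehat m$ is Borel, and*
$$\int_0^1\mathbb E\,|\widehat m(\theta_t,t)-m(\theta_t,t)|^2\,dt\le\varepsilon^2 .$$

The left side is the usual squared $L^2$ score error, integrated over the noise variance.

**Assumption 2** (Power-law tail event)**.** *We have $A\subseteq\{|x|\ge r\}$ and $p(A)\ge P$. For some $\alpha>0$, $\kappa\ge1$ and $R\ge r$,*
$$\mu(|y|>s)\le\kappa P\,(r/s)^\alpha\quad(0<s\le r),\qquad \mu(|y|>R)\le\eta P .$$

Nothing is assumed about the directions of the extremes. For example, suppose $|Y|$ has a regularly varying tail and $P$ is a fixed fraction of $\mu(|y|>r)$. By Potter's bounds (Bingham et al., 1987), the displayed conditions hold for large $r$ with any $\alpha$ above the tail index, $\kappa=O(1)$ and $R=O_\eta(r)$.

The sampler knows $\varepsilon,P,r,R,\alpha,\kappa$. We write
$$L=\log\frac{dR}{\eta P}.$$

### 4.2 Sampling the Tail

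**Theorem 1** (Cost of an extreme sample)**.** *There are absolute constants $c,C$ with the following property. Let Assumptions 1 and 2 hold, put $\Omega=\kappa^2(dL/\eta)^{C(\alpha+1)}$, and suppose that*
$$r\ge C\sqrt{d+L},\qquad P\le1/\Omega,\qquad \varepsilon^2\le c\,\eta^2P/L .$$
*Then the output $X$ of SplitSampler satisfies $\mathrm{TV}(\mathrm{Law}(X),p(\cdot\mid A))\le C\eta$. Every run makes at most*
$$\frac{CL^6}{\eta^3}\cdot\frac{\sqrt d\,\varepsilon^2}{P^2}+\Omega$$
*queries to $\widehat m$, and at most $\Omega$ membership tests.*

*Proof.* See Appendices B.1–B.5. □

The condition $P\le1/\Omega$ excludes only events for which $1/P$ is already smaller than the overhead.

**Corollary 1** (Tail probability)**.** *With probability at least $1-C\eta^{1/4}$, the same run yields an estimate $Z/(n2^J)$ of $p(A)$ with relative error at most $\eta^{1/4}$.*

*Proof.* See Appendix B.5. □

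### 4.3 Optimality

In the remaining theorems, $A=\{|x|\ge r\}$. In Theorems 2 and 3, a pair $(\mu,\widehat m)$ is *admissible* if it satisfies Assumptions 1 and 2 with $\kappa=2$ and $R=2r$, for every $\alpha$ and $\eta$. There we take $L=\log(8dr/P)$, $P\le c$ and $r\ge C\sqrt{d+L}$.

**Theorem 2** (Query lower bound)**.** *Let $d\ge CL^3$ and $CP\le\varepsilon\le\sqrt P$. Every randomized adaptive sampler that makes at most*
$$c\,\sqrt{d/L}\;\varepsilon^2/P^2$$
*queries has total variation error at least $1/2$ on some admissible pair.*

*Proof.* See Appendix B.6. □

**Theorem 3** (Accuracy threshold)**.** *If $\varepsilon^2\ge8P$, every sampler has total variation error at least $1/3$ on some admissible pair, whatever its number of queries.*

*Proof.* See Appendix B.7. □

In particular, let $P\to0$ with $\varepsilon=P^\beta$ and $CL^3\le d=P^{-o(1)}$, keeping $\alpha$, $\kappa\ge2$ and a small accuracy fixed. Tail sampling is impossible for $\beta<1/2$. For $\beta>1/2$, its minimax cost is $P^{-2(1-\beta)_++o(1)}$.

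### 4.4 Separation between Heavy and Light Tails

**Theorem 4** (No speedup without the tail condition)**.** *Let $P=1/(2n)$ for an integer $n\ge20$. Let $d\ge C\log n$, $\varepsilon\in(0,1)$ and $r\ge Cd/\varepsilon^2$. Every sampler that makes at most $c/P$ queries has total variation error at least $1/2$ on some pair $(\mu,\widehat m)$ such that Assumption 1 holds, $p(A)\ge P$, and $\mu$ is supported in $\{|y|\le2r\}$.*

*Proof.* See Appendix B.8. □

At $\varepsilon=P$ and $d\asymp\log(1/P)$, Theorems 1 and 4 differ by a polylogarithm versus $1/P$.

## 5 Conclusion

For power-law data, the accuracy of the score controls both whether a diffusion model knows an extreme event and how quickly a sampler can reach it. The two thresholds are $\varepsilon\approx\sqrt P$ and $\varepsilon\approx P$, and splitting on residual energy attains the optimal leading cost between them.

These results concern deep tails, and we report no experiments. The overhead $(dL)^{O(\alpha+1)}$ is too large at image dimensions, and we do not know whether its exponent must grow with $\alpha$. The lower bound also leaves dimensions below $L^3$ open.

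# Appendix

## A Extended Related Work

### A.1 Rare Events and Steering

The efficiency of splitting depends on an importance function, classically built from knowledge of the dynamics (Dean & Dupuis, 2009). Our main new step is to obtain a provably good one from an inexact denoiser, without reference to the event. Subedi et al. (2026) give an unbiased sequential Monte Carlo estimator and bound its variance through a $\chi^2$ divergence from the Doob transform. Yu et al. (2026) use a whitened score norm as an empirical signal of rarity, which is related in spirit to our residual energy. Moitra et al. (2026) sample linear and low-rank positive quadratic tilts of bounded data from exact scores.

Two parts of our proof follow familiar patterns. The discretization estimate in Lemma 7 is a localized form of the posterior-variance argument of Benton et al. (2024). Conditioning on one branch in Appendix B.5 is a spine argument (Lyons et al., 1995).

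### A.2 Query Lower Bounds

Theorem 2 adapts existing ideas. The random codebook of unknown size is due to Xun & Price (2026). Wang & Zhang (2026) and Chen et al. (2026) hide codewords by cutting off likelihood ratios. In the construction of Wang & Zhang, a component of mass $P$ already stays hidden for about $d\varepsilon^2/P^2$ queries. That component lies at the same radius as the bulk, so it is not an extreme event. Theorems 1 and 2 show that for extreme events the correct factor is $\sqrt d$.

## B Proofs of Theorems

### B.1 Parameters and Gaussian Estimates

Increasing $\varepsilon$ to $P$ preserves the hypotheses of Theorem 1, and the added cost is absorbed in $\Omega$. So assume $\varepsilon\ge P$. We choose a large constant $C_0$, then a large constant $C_1$, and then the constants of the theorem. Set
$$\zeta=e^{-10L},\quad S=C_0(\sqrt{dL}+L),\quad \mathcal D_t=\{\theta:|\theta|^2\le t(d+S)\},$$
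$$t_0=\frac1{10^4R^2(d+S)},\quad T=\frac{16S}{r^2},\quad \Lambda=\log\frac T{t_0},\quad \rho=\frac{\eta}{100\sqrt{T(d+S)}},\quad q=\kappa P\Big(\frac r\rho\Big)^\alpha,$$
$$K=C_0\sqrt L,\quad N=20SK^2L,\quad k=\lceil\alpha\rceil,\quad M=16(3d+3)^{2k},\quad \Omega_0=(dL/\eta)^{C_1k},$$
$$\lambda_0=\frac{K\varepsilon^2}{\eta P}+\frac{2\Omega_0^2q}{\eta},\qquad h=\frac{\eta^3P}{KL(d+S)\Omega_0q}.$$
Let $J$ be the largest integer with $K2^J\lambda_0\le\eta$, and set
$$n=\Big\lceil\frac{1+2J}{\eta2^JP}\Big\rceil,\qquad n_{\max}=\frac{(J+1)n\Omega_0q}{\eta\lambda_0}.$$

Since $r/\rho=400\sqrt{S(d+S)}/\eta$, we have $\rho<r/2$ and $P\le q\le\kappa(dL/\eta)^{O(k)}P$. The hypotheses of the theorem give
$$r^2\ge16(d+S),\quad k\le L,\quad M\le1/P,\quad q\le\eta/100,\quad 0\le J\le2L,\quad 1\le\Lambda\le\log(1/t_0)\le CL .$$
They also make $L$ as large as we need. Define the bulk likelihood and bulk denoiser by
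$$G(\theta,t)=\int_{|y|\le\rho}\ell_y(\theta,t)\,\mu(dy),\qquad g=\nabla\log G .$$
Then $|g|\le\rho$ and $\mu(|y|>\rho)\le q$.

**The design.** Let $\psi(z)$ be the vector of orthonormal Hermite polynomials of degree less than $k$. It has at most $(d+1)^k$ entries. Draw $z_1,\dots,z_M$ independently from $\mathcal N(0,I_d)$, and redraw the whole set until
$$\max_l|z_l|^2\le d+S,\qquad \widehat\Sigma:=\frac1M\sum_l\psi(z_l)\psi(z_l)^\top\succeq\tfrac12I .$$
Gaussian hypercontractivity gives $\mathbb E\psi_i^4\le9^k$ (Janson, 1997). Hence $\mathbb E\|\widehat\Sigma-I\|_F^2\le1/16$, and the second condition fails with probability at most $1/4$. The first fails with probability at most $M\zeta\le1/4$, by Lemma 1(a). Each attempt therefore succeeds with probability at least $1/2$, and uses no queries.

**Lemma 1.** *Let $\Xi=\sup_{t_0\le t\le1}|B_t|^2/t$.*

*(a) $\mathbb P(\Xi>d+S/2)\le\mathbb E[\Xi;\,\Xi>d+S/2]\le\zeta$.*

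*(b) If $s=t|y|^2\ge4S$, then $s\,\mathbb P(\theta_t\in\mathcal D_t\mid Y=y)\le\zeta$.*

*(c) If $t\ge t_0$, $\Xi\le d+S/2$ and $\sqrt{t(d+S)}\,|Y|\le1/100$, then $\theta_t$ lies in the interior of $\mathcal D_t$.*

*(d) If $t\le T$, $\theta\in\mathcal D_t$ and $|y|\le\rho$, then $|\log\ell_y|\le\eta/50$. Consequently $|G-1|\le\eta/25$ and $F\ge1/2$ there.*

*Proof.* (a) Combine the chi-square Chernoff bound (Laurent & Massart, 2000) with Doob's inequality. This gives $\sup_{t\le s}|B_t|^2\le s(d+2\sqrt{dx}+2x)$ except with probability $e^{-x}$. Cover $[t_0,1]$ by intervals whose endpoints have ratio $1+1/d$. Then
$$\mathbb P\big(\Xi>d+1+4\sqrt{dx}+4x\big)\le\big(1+2d\log(1/t_0)\big)e^{-x}.$$
At $x=C_0L/16$ the threshold is at most $d+S/2$. Integrating this tail proves the claim.

(b) The variable $|\theta_t|^2/t$ is noncentral chi-square. It falls below $d+s-2\sqrt{(d+2s)x}$ with probability at most $e^{-x}$ (Birgé, 2001). The probability in question is thus at most
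$$\exp\Big(-\frac{s^2}{8(d+2s)}\Big)\le e^{-x_0s/(4S)},\qquad x_0=\frac{2S^2}{d+8S}\ge\frac{C_0L}8 .$$
After multiplying by $s$, the bound is largest at $s=4S$, where it is at most $\zeta$.

(c) Square the inequality $|\theta_t|/\sqrt t\le\sqrt\Xi+\sqrt t|Y|$.

(d) Both $|\langle\theta,y\rangle|$ and $t|y|^2/2$ are at most $\eta/100$. Also $\mu(|y|\le\rho)\ge1-\eta/100$ and $F\ge G$. □

### B.2 Separating the Tail from the Bulk

Let $W=1-G/F$. Then $W_t:=W(\theta_t,t)=\mathbb P(|Y|>\rho\mid\mathcal F_t)$ is a continuous martingale on $[t_0,1]$ with mean at most $q$. Since $\nabla W=(1-W)(m-g)$, Itô's formula gives
$$dW_t=(1-W_t)\,\langle m_t-g(\theta_t,t),\,d\widetilde B_t\rangle. \tag{1}$$
Inside expectations, functions of $(\theta,t)$ are evaluated along the path unless stated otherwise.

**Lemma 2** (Size of the residual)**.** *For $t\le T$ we can write $m-g=u+u'$, where*
$$|u|\le4W\sqrt{S/t},\qquad \mathbb E\int_{t_0}^T\mathbf 1_{\mathcal D_t}|u'|^2dt\le\varepsilon^2 .$$
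*Set $e=(\widehat m-m+u')\mathbf 1_{\mathcal D_t}$. Then $\widehat m=g+u+e$ on $\mathcal D_t$, and $\mathbb E\int_{t_0}^T|e|^2dt\le4\varepsilon^2$.*

*Proof.* The vector $g$ is the posterior mean given $|Y|\le\rho$. Hence $m-g=\mathbb E[(Y-g)\mathbf 1_{|Y|>\rho}\mid\theta_t]$, and $|Y-g|\le2|Y|$ on this event. Let $u$ be the contribution of $t|Y|^2\le4S$, and let $u'$ be the rest. The bound on $u$ is immediate. By Jensen's inequality and Lemma 1(b),
$$\mathbb E\,\mathbf 1_{\mathcal D_t}|u'|^2\le4\,\mathbb E\big[|Y|^2;\ t|Y|^2>4S,\ \theta_t\in\mathcal D_t\big]\le4\zeta/t .$$
Finally, $4\Lambda\zeta\le P^2\le\varepsilon^2$. □

The next lemma is where the power law is used across all scales.

**Lemma 3** (The bulk denoiser is nearly polynomial)**.** *For $t\le T$, let $\Pi_t$ be the Taylor polynomial of $g(\cdot,t)$ at $0$ of degree $k-1$. Then $|g-\Pi_t|\le q\rho$ on $\mathcal D_t$.*

*Proof.* Assumption 2 gives $\mu(|y|>s)\le q(\rho/s)^\alpha$ for $s\le\rho$. Since $k\ge\alpha$,
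$$\int_{|y|\le\rho}|y|^{k+1}d\mu\le\int_0^\rho(k+1)s^kq(\rho/s)^\alpha ds\le(k+1)q\rho^{k+1}.$$
Fix $\theta\in\mathcal D_t$ and a unit vector $v$. For $z\in[0,1]$, the $k$-th derivative of $z\mapsto\langle v,g(z\theta,t)\rangle$ is the joint cumulant of $\langle v,Y\rangle$ and $k$ copies of $\langle\theta,Y\rangle$. The cumulant is taken under the law proportional to $\mathbf 1_{|y|\le\rho}\,\ell_y(z\theta,t)\mu(dy)$, whose $\mu$-density is at most $2$ by Lemma 1(d).

Expand the cumulant into moments over set partitions. The absolute values of the coefficients sum to at most $(k+1)^{k+1}$. By Hölder's inequality, each product of moments is at most $|\theta|^k\cdot2(k+1)q\rho^{k+1}$. As $\rho|\theta|\le1/100$, the Taylor remainder is at most
$$\frac{2(k+1)^{k+2}}{k!\,100^k}\,q\rho\le\frac{2(k+1)^2\exp(k+1)}{100^k}\,q\rho\le q\rho .\qquad\square$$

Call $\omega=(\mathcal G,\xi,z_1,\dots,z_M)$ the *environment*. Its three parts are independent of each other and of $(Y,B)$. For a function $f$ of time, put
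$$\|f\|_t=\Big(\sum_{s\in\mathcal G,\ s\le t}\frac sN|f(s)|^2\Big)^{1/2}.$$
If $f$ is independent of $\mathcal G$, Campbell's formula and the inequality $\|\cdot\|_2\le\|\cdot\|_1$ give
$$\mathbb E\|f\|_T^2=\mathbb E\int_{t_0}^T|f|^2dt,\qquad \mathbb E\|f\|_T\le\sqrt N\,\mathbb E\int_{t_0}^T|f|\,\frac{dt}{\sqrt t}. \tag{2}$$

**Lemma 4** (Calibration)**.** *Let $\gamma(t)=\sup_{\mathcal D_t}|b_t-g(\cdot,t)|$. The event*
$$\mathcal C=\{\#\mathcal G\le2N\Lambda,\ \|\gamma\|_T\le\lambda_0/3\}$$
*depends only on $\omega$ and has probability at least $1-4\eta$.*

*Proof.* The one-dimensional Hermite polynomials satisfy $\mathrm{He}_j(x)=\mathbb E(x+i\mathsf N)^j$ for a standard normal $\mathsf N$, so $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. Thus, for $|z|^2\le d+S$,
$$|\psi(z)|\le\Gamma:=(d+1)^{k/2}\big(\sqrt{d+S}+k\big)^k .$$
Write $\mathrm{rms}$ for the root mean square over the points $\sqrt tz_l$. Because $\widehat\Sigma\succeq I/2$, a polynomial of degree less than $k$ is bounded on $\mathcal D_t$ by $2\Gamma$ times its rms. Now $b_t-\Pi_t$ is the least-squares projection of $\widehat m-\Pi_t$. Lemmas 2 and 3 therefore give
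$$\gamma(t)\le q\rho+2\Gamma\big(q\rho+\mathrm{rms}(u)+\mathrm{rms}(e)\big).$$

The law of each $\sqrt tz_l$ is at most $2\cdot\mathbf 1_{\mathcal D_t}\mathcal N(0,tI_d)$. By Lemma 1(d), it is at most four times the law of $\theta_t$. Using (2) and $\mathrm{rms}(u)\le M^{-1/2}\sum_l|u(\sqrt tz_l,t)|$, we obtain
$$\mathbb E\|\mathrm{rms}(e)\|_T\le4\varepsilon,\qquad \mathbb E\|\mathrm{rms}(u)\|_T\le16\Lambda\sqrt{MSN}\,q,\qquad \mathbb E\|q\rho\|_T\le q .$$
For large $C_1$ it follows that $\mathbb E\|\gamma\|_T\le\Omega_0(\varepsilon+q)$. This is at most $\eta\lambda_0$, because $2\Omega_0\varepsilon\le\varepsilon^2/P+\Omega_0^2P$. Markov's inequality gives $\mathbb P(\|\gamma\|_T>\lambda_0/3)\le3\eta$. Finally, $\mathbb P(\#\mathcal G>2N\Lambda)\le\exp(-N\Lambda/3)\le\eta$. □

### B.3 Level Crossings Are Rare and Timely

For a continuous path, let $V_t=\|\widehat m-b\|_t$, evaluated along that path. Let $\tau_j$ be the first $t\in\mathcal G$ such that $V_t\ge\lambda_j$ and $\theta_s\in\mathcal D_s$ for all $s\in\mathcal G\cap[0,t]$. Put $\tau_j=\infty$ if there is no such time. Given $\omega$, these are nondecreasing stopping times. On $\mathcal C$, as long as the path has not been discarded,
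$$\big|V_t-\|u\|_t\big|\le\|e\|_T+\lambda_0/3 . \tag{3}$$

**Lemma 5** (Crossings are rare)**.** *For $0\le j\le J$, we have $\mathbb P(\tau_j<\infty,\ \mathcal C)\le C\Omega_0q/\lambda_j$.*

*Proof.* By (3), the event forces $\|u\|_T\ge\lambda_j/3$ or $\|e\|_T\ge\lambda_j/3$. By (2) and Lemma 2,
$$\mathbb E\|u\|_T\le4\Lambda\sqrt{SN}\,q\le\Omega_0q,\qquad \mathbb E\|e\|_T^2\le4\varepsilon^2 .$$
Apply Markov's inequality, and use $\varepsilon^2/\lambda_j\le P\le q$. □

**Lemma 6** (Crossings are timely)**.** *Let*
$$\mathcal T=\{\tau_J<\infty,\ \ W_{\tau_j}\le K\lambda_j\text{ for all }0\le j\le J\}.$$
*Then $\mathbb P(\theta_1\in A,\ \mathcal T^c,\ \mathcal C)\le C\eta P$.*

*Proof.* Let $\chi$ be the first time $t\ge t_0$ at which $\theta_t$ is outside the interior of $\mathcal D_t$. We first remove four exceptional events.

- By Lemma 1(a), $\mathbb P(\theta_1\in A,\ |Y|<r/2)\le\zeta$.
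- By Lemma 1(b) at time $T$, $\mathbb P(|Y|\ge r/2,\ \chi>T)\le\zeta$.
- By conditioning on $\mathcal F_\chi$ and using Lemma 1(c),
$$\mathbb P(\chi\le T,\ W_\chi\le\tfrac12)\le2\,\mathbb P(\chi\le T,\ |Y|\le\rho)\le2\zeta .$$
- We have $\mathbb P(|Y|>\rho,\ W_{t_0}>\lambda_0)\le3\eta P+\zeta$. To see this, note that $\mathbb P(\theta_{t_0}\notin\mathcal D_{t_0})\le\eta P+\zeta$ by Lemma 1(c). On $\mathcal D_{t_0}$ we have $\ell_y\le2$ for $|y|\le R$, so the posterior mass of $\{\rho<|y|\le R\}$ is at most $4q\le\lambda_0/2$. There, $W_{t_0}>\lambda_0$ implies $W_{t_0}\le2\,\mathbb P(|Y|>R\mid\mathcal F_{t_0})$. Take expectations.

Every other path ending in $A$ has $|Y|>\rho$, $W_{t_0}\le\lambda_0$, $\chi\le T$ and $W_\chi>1/2$. Let $\sigma_j$ be the first time $t\ge t_0$ with $W_t\ge K\lambda_j$. Since $K\lambda_J\le1/4$, such a path has $\sigma_j<\chi$ for every $j$. It belongs to $\mathcal T$ unless one of the events
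$$\mathcal M_j=\{W_{t_0}\le\lambda_0,\ \ \sigma_j<\min(\chi,T),\ \ \tau_j\ge\sigma_j\}$$
occurs. On $\mathcal M_j\cap\mathcal C$, at least one of the following holds:

1. $\int_{t_0}^{\sigma_j}|m-g|^2dt\le100\lambda_j^2$.
2. $\int_{t_0}^T\mathbf 1_{\mathcal D_t}|u'|^2dt\ge\lambda_j^2$, or $\|e\|_T\ge\lambda_j$.
3. $\int_{t_0}^{\sigma_j}|u|^2dt\ge81\lambda_j^2$, but $\|u\|_{\sigma_j}\le6\lambda_j$.

Indeed, if all three fail, the triangle inequality and (3) give $V_{\sigma_j}>\lambda_j$. Since $\sigma_j\notin\mathcal G$ almost surely, this means $\tau_j<\sigma_j$.

In case 1, the martingale $W$ gains at least $(K-1)\lambda_j$ while, by (1), its quadratic variation is at most $100\lambda_j^2$. The exponential martingale inequality bounds the probability by $\exp(-(K-1)^2/200)\le\zeta$.

Case 2 has probability at most $5\varepsilon^2/\lambda_j^2$, by Markov's inequality.

For case 3, condition on the path, which determines $\sigma_j$. Then $\|u\|_{\sigma_j}^2$ is a Poisson sum with mean at least $81\lambda_j^2$. By Lemma 2, each term is at most $16SK^2\lambda_j^2/N=0.8\lambda_j^2/L$. A Poisson sum with mean $x$ and terms in $[0,y]$ is at most $x/2$ with probability at most $\exp(-x/(8y))$. So case 3 has probability at most $\zeta$.

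As $\zeta\le\varepsilon^2/\lambda_j^2$, we conclude that $\mathbb P(\mathcal M_j\cap\mathcal C)\le7\varepsilon^2/\lambda_j^2$. Given $\omega$, the event $\mathcal M_j$ is determined at time $\sigma_j$. At that time the conditional probability of $|Y|>\rho$ is exactly $K\lambda_j$. Therefore
$$\sum_{j=0}^J\mathbb P(\mathcal M_j,\ \mathcal C,\ |Y|>\rho)\le\sum_{j=0}^J\frac{7K\varepsilon^2}{\lambda_j}\le\frac{14K\varepsilon^2}{\lambda_0}\le14\eta P .\qquad\square$$

### B.4 The Law of One Branch

Fix $\omega$ and write $\tau=\tau_J$. Let $\mathbb Q$ be the law of a path that is Brownian until $\tau$ and then follows step 4 of Algorithm 1, interpolated continuously. Its drift $a_t$ is zero until the first time $s_0\ge\tau$ in $\mathcal G'\cup\{1\}$. After that, $a_t=\widehat m(\theta_s,s)$ on $[s,s^+)$, where $s\in\mathcal G'$ and $s^+=\min(s\exp(h),1)$.

Let $\mathbb Q_A$ be the restriction of $\mathbb Q$ to $\{\tau<\infty,\ \theta_1\in A\}$. Let $\mathbb P_A$ be the restriction of the true path law to $\{\theta_1\in A\}$. For a signed measure $\nu$, write $\|\nu\|$ for the total mass of $|\nu|$.

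**Lemma 7.** *The distance $\Delta=\|\mathbb Q_A-\mathbb P_A\|$ satisfies $\mathbb E[\Delta;\,\mathcal C]\le C\eta\,p(A)$.*

*Proof.* Let $\mathbb P'$ be the path law that follows $\mathbb P$ until $\tau$ and has drift $a$ afterwards. Put $E=\{\tau<\infty\}\cap\mathcal C$. Girsanov's theorem gives
$$\mathbb E[\mathrm{KL}(\mathbb P\|\mathbb P');\,\mathcal C]\le\tfrac12\,\mathbb E\Big[\mathbf 1_E\int_\tau^1|m_t-a_t|^2dt\Big].$$
We bound three contributions to this integral.

*The first segment.* We have $s_0-\tau\le2h\tau$. Since $\theta_\tau\in\mathcal D_\tau$, we also have $\tau|Y|^2\le2(d+S)+2\Xi$. By conditional Jensen, this segment contributes at most $4h\,\mathbb E[\mathbf 1_E(d+S+\Xi)]$.

*The score error.* For $\varphi\ge0$, averaging over the offset gives $\mathbb E\sum_{s\in\mathcal G'}hs\,\varphi(s)=\int_0^1\varphi$. As $s^+-s\le2hs$,
$$\mathbb E\sum_{s\in\mathcal G'}(s^+-s)\,|\widehat m(\theta_s,s)-m_s|^2\le2\varepsilon^2 .$$

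*Freezing the drift.* Let $v_s=|Y-m_s|^2$. Since $m_s$ is the best predictor of $Y$,
$$\mathbb E[sv_s\mid\mathcal F_s]\le\mathbb E\big[s|Y-\theta_s/s|^2\mid\mathcal F_s\big]\le\mathbb E[\Xi\mid\mathcal F_s].$$
For $t\in[s,s^+]$, orthogonality gives $\mathbb E[|m_t-m_s|^2\mid\mathcal F_s]\le\mathbb E[v_s-v_{s^+}\mid\mathcal F_s]$. Summing by parts over $s\in\mathcal G'$, the total contribution is at most
$$2h\,\mathbb E\Big[\mathbf 1_E\sum_{s\ge s_0}s(v_s-v_{s^+})\Big]\le2h\,\mathbb E\Big[\mathbf 1_E\Big(s_0v_{s_0}+h\sum_{s>s_0}sv_s\Big)\Big]\le ChL\,\mathbb E[\mathbf 1_E\Xi].$$

Lemma 1(a) gives $\mathbb E[\mathbf 1_E\Xi]\le(d+S)\mathbb P(E)+\zeta$. Lemma 5 and $K\lambda_J>\eta/2$ give $\mathbb P(E)\le CK\Omega_0q/\eta$. By the choice of $h$,
$$\mathbb E[\mathrm{KL}(\mathbb P\|\mathbb P');\,\mathcal C]\le C\eta^2P .$$

Let $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. Let $\mathbb P'_A$ be the restriction of $\mathbb P'$ to $\{\theta_1\in A\}$. Cauchy–Schwarz on that event gives
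$$\|\mathbb P'_A-\mathbb P_A\|\le H\big(2\sqrt{p(A)}+H\big).$$
The expectation of the right side on $\mathcal C$ is at most $C\eta\,p(A)$.

It remains to remove the drift before $\tau$. The density of $\mathbb Q_A$ with respect to $\mathbb P'_A$ is
$$\frac{\mathbf 1_{\tau<\infty}}{F(\theta_\tau,\tau)}=\mathbf 1_{\tau<\infty}\,\frac{1-W_\tau}{G(\theta_\tau,\tau)} .$$
By Lemma 1(d), it lies in $[0,2]$, and it is within $2\eta$ of $1$ on $\mathcal T$. Hence $\|\mathbb Q_A-\mathbb P'_A\|\le2\eta\|\mathbb P'_A\|+\mathbb P'_A(\mathcal T^c)$. The preceding estimate and Lemma 6 finish the proof. □

### B.5 Proofs of Theorem 1 and Corollary 1

Fix $\omega\in\mathcal C$, and first ignore the cap $n_{\max}$. View each initial particle as a full binary tree with $2^J$ leaves. Every leaf follows a path with law $\mathbb Q$. Call a leaf *successful* if $\tau<\infty$ and $\theta_1\in A$, so that $Z$ counts the successful leaves. For each $j<J$, exactly $2^{J-j-1}$ other leaves share a given leaf's path until $\tau_j$ and then continue independently of it.

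**Regular paths.** On $\{\tau_j<\infty\}$, let $\pi_j=\mathbb Q(\tau<\infty,\ \theta_1\in A\mid\mathcal F_{\tau_j})$. Let $E_j\in\mathcal F_{\tau_j}$ be the event that $j$ is the first index satisfying
$$\tau_j<\infty,\qquad W_{\tau_j}\le K\lambda_j,\qquad \pi_j>4K\lambda_j .$$
On $E_j$, at time $\tau_j$, we have $FW=GW/(1-W)\le2K\lambda_j$. Thus
$$\mathbb P(E_j,\ |Y|>\rho)=\mathbb E_{\mathbb Q}\big[(FW)(\theta_{\tau_j},\tau_j);\,E_j\big]\le2K\lambda_j\,\mathbb Q(E_j)\le\tfrac12\,\mathbb Q_A(E_j).$$
Let $E_*$ be the disjoint union of the $E_j$. Since $\mathbb P(\theta_1\in A,\ |Y|\le\rho)\le\zeta$, summing gives
$$\mathbb Q_A(E_*)-\Delta\le\mathbb P_A(E_*)\le\tfrac12\mathbb Q_A(E_*)+\zeta .$$
So $\mathbb Q_A(E_*)\le2\Delta+2\zeta$. On the set $\mathcal R=\mathcal T\setminus E_*$ we have $\pi_j\le4K\lambda_j$ for all $j$. By Lemmas 6 and 7, the quantity
$$\Delta'=\Delta+\|\mathbf 1_{\mathcal R}\mathbb Q_A-\mathbb P_A\|$$
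satisfies $\mathbb E[\Delta';\,\mathcal C]\le C\eta\,p(A)$.

**Accuracy.** Condition on one leaf following a given successful path in $\mathcal R$. The expected number of successes in its own tree is at most
$$1+\sum_{j<J}2^{J-j-1}\cdot4K\lambda_j\le1+2J\le\eta P\,n2^J . \tag{4}$$
The other trees contribute at most $n2^J(p(A)+\Delta)$ in expectation. Our leaf is selected with probability $1/Z$. Apply Jensen's inequality to $1/Z$, and sum over the $n2^J$ leaves. The law of the selected path then dominates the measure
$$\frac{\mathbf 1_{\mathcal R}\,\mathbb Q_A}{p(A)+\Delta+\eta P}.$$
Its total variation distance from $\mathbb P_A/p(A)$ is therefore at most $\eta+\Delta'/p(A)$. Pass to endpoints, average over $\omega$, and add $\mathbb P(\mathcal C^c)\le4\eta$. The resulting error is at most $C\eta$.

**The cap.** Since $F\ge1/2$ at $\tau_j$, we have $\mathbb Q(\tau_j<\infty)\le2\,\mathbb P(\tau_j<\infty\mid\omega)$. By Lemma 5, the expected number of crossings on $\mathcal C$ is at most
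$$\sum_{j=0}^Jn2^j\,\frac{C\Omega_0q}{\lambda_j}=C\eta\,n_{\max}.$$
Imposing the cap thus adds at most $C\eta$ to the error.

**Cost.** From $2^J>\eta/(2K\lambda_0)$ and $\lambda_0\ge P$, we get $n\le CLK\lambda_0/(\eta^2P)$. Hence
$$n\le\frac{CL^2\varepsilon^2}{\eta^3P^2}+\kappa(dL/\eta)^{O(k)},\qquad n_{\max}\le\kappa(dL/\eta)^{O(k)} .$$
Each initial particle makes at most $2N\Lambda\le C\sqrt d\,L^4$ queries, which gives the leading term. Calibration takes at most $2N\Lambda M$ queries. Each crossing creates two particles or one seed, so it accounts for at most $4N\Lambda+CL/h\le\kappa(dL/\eta)^{O(k)}$ queries and one membership test. These remaining costs total at most $\Omega$. Theorem 1 follows. □

**The probability estimate.** Let $Z_{\mathcal R}$ count the successes with paths in $\mathcal R$. Independence of the trees and (4) give $\mathrm{Var}(Z_{\mathcal R}\mid\omega)\le\eta P\,n2^J\,\mathbb E[Z_{\mathcal R}\mid\omega]$. Also $\mathbb Q_A(\mathcal R^c)\le\Delta'$. Therefore, without the cap,
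$$\mathbb E\Big[\Big|\frac Z{n2^J}-p(A)\Big|\ \Big|\ \omega\Big]\le\sqrt{\eta P\,(p(A)+\Delta)}+2\Delta' .$$
The expectation of the right side on $\mathcal C$ is at most $C\sqrt\eta\,p(A)$. Markov's inequality, together with the $C\eta$ bounds for $\mathcal C^c$ and the cap, proves Corollary 1. □

### B.6 Proof of Theorem 2

Define $S$ and $\zeta$ as in Appendix B.1, and set
$$\Theta=\frac{\varepsilon^2}{128P^2}\ge10,\qquad s_*=\frac dS,\qquad I=\Big\lfloor\frac{s_*}{100}\Big\rfloor\asymp\sqrt{d/L}.$$
Since $d\ge CL^3$, we have $100L\le s_*\le S\le d$.

**The instance.** Choose $j$ uniformly from $\{1,\dots,I\}$. Draw $y_1,\dots,y_{2^j}$ independently and uniformly on the sphere of radius $2r$. Put
$$\mu=(1-2P)\delta_0+2P\cdot2^{-j}\sum_i\delta_{y_i},\qquad \bar\ell=2^{-j}\sum_i\ell_{y_i}.$$
As $\mathbb P(|B_1|\ge r)\le\zeta$, we have $p(A)\ge P$, and Assumption 2 holds. Write $s=4r^2t$ and define
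$$\mathcal D'_t=\{|\theta|^2\le t(d+S+2s)\},\qquad \widehat m=m\cdot\mathbf 1\{\bar\ell\ge\Theta,\ \theta\in\mathcal D'_t\}.$$

**The score error, for every codebook.** We have $|\theta_t|^2/t\le|B_t|^2/t+2s+\mathsf N^2$ for a standard normal $\mathsf N$. Hence $\mathbb P(\theta_t\notin\mathcal D'_t)\le2\zeta$. Since $|m|\le2r$, this region contributes at most $8r^2\zeta\le\varepsilon^2/2$ to the error.

Now let $W_t=\mathbb P(Y\ne0\mid\mathcal F_t)$. It satisfies (1) with $g=0$. Where $\bar\ell<\Theta$, we have $W_t\le w:=4P\Theta\le1/2$. Let $f(0)=f'(0)=0$ and $f''=2\cdot\mathbf 1_{[0,w]}$, so that $0\le f(x)\le2wx$. The Itô–Tanaka formula gives
$$\mathbb E\int_0^1|m_t|^2\mathbf 1_{W_t\le w}\,dt\le4\,\mathbb E\int_0^1\mathbf 1_{W_t\le w}\,d\langle W\rangle_t\le4\,\mathbb Ef(W_1)\le16wP=\frac{\varepsilon^2}2 .$$
So Assumption 1 holds.

**One query.** Fix $(\theta,t)$ with $\theta\in\mathcal D'_t$. We claim that, over the random instance,
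$$\Pr(\bar\ell\ge\Theta)\le\frac{80}{\Theta I}. \tag{5}$$
We use the bound $\mathbb E\exp\langle x,v\rangle\le\exp(|x|^2/(2d))$ for a uniform unit vector $v$, together with $|2r\theta|^2\le s(d+S+2s)$.

Suppose first that $s\le s_*$. Then $\mathbb E\ell_{y_1}\le\exp(s(S+2s)/(2d))\le5$. Given $j$, put $X_i=\min\{\ell_{y_i}/(2^j\Theta),1\}$. The event $\bar\ell\ge\Theta$ implies $\sum_iX_i\ge1$, whereas $\mathbb E\sum_iX_i\le1/2$. By Chebyshev's inequality, its conditional probability is at most $4\cdot2^j\,\mathbb EX_1^2$. For every $x\ge0$,
$$\sum_j2^j\min\{x2^{-j},1\}^2\le4x .$$
Applying this with $x=\ell_{y_1}/\Theta$ and averaging over $j$ proves (5).

Suppose next that $s>s_*$. The event requires $\langle\theta,y_i\rangle\ge s/2$ for some $i$. Its probability is at most
$$2^I\exp\Big(-\frac{sd}{8(d+S+2s)}\Big)\le2^I\exp(-s_*/32)\le\exp(-L)\le\frac1{\Theta I}.$$

**Adaptive samplers.** Run the sampler with every reply set to zero. Its queries and output are then independent of the instance. If it makes at most $\Theta I/1000$ queries, (5) shows that the real run coincides with this one with probability at least $0.92$.

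Let $U$ be the union of the balls of radius $r$ around the $y_i$. A fixed point can lie in such a ball only if its angle to $y_i$ is at most $\pi/6$. So it lies in $U$ with probability at most $2^I\exp(-3d/8)\le0.01$. The real output therefore lies in $U$ with probability at most $0.09$, averaged over instances. But $p(U\mid A)\ge1-\zeta/P\ge0.99$ for every instance. Some instance thus has error at least $0.9$. □

### B.7 Proof of Theorem 3

Fix $y$ with $|y|=2r$, and let
$$\mu_\pm=(1-2P)\delta_0+2P\,(0.9\,\delta_{\pm y}+0.1\,\delta_{\mp y}).$$
Both laws satisfy Assumption 2. Use the exact denoiser of $\mu_+$ as $\widehat m$ for both. By Girsanov's theorem and data processing, its squared error under $\mu_-$ is
$$2\,\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le2\,\mathrm{KL}(\mu_-\|\mu_+)=3.2\,P\log9<8P .$$
Both pairs are thus admissible, and the sampler has the same output law on them. Conditionally on $A$, the half-space $\{\langle x,y\rangle>0\}$ has probability at least $0.89$ under one target and at most $0.11$ under the other. One of the two errors is at least $0.39$. □

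### B.8 Proof of Theorem 4

Since $d\ge C\log n$, there are unit vectors $v_1,\dots,v_n$ with pairwise inner products at most $1/2$. Put $w=2\sqrt d$, so that $\mathbb P(|B_1|\ge w)\le1/(100n)$ and $r\ge10w$. Let $\mu_0$ be uniform on the points $(r-w)v_l$. For $1\le i\le n$, obtain $\mu_i$ by moving the $i$-th atom to $(r+w)v_i$.

Let $\iota(\theta)$ be the first index maximizing $\langle\theta,v_l\rangle$. When $|B_1|<w$, this index identifies the atom from $\theta_1$, and only the moved atom leads to $A$. Under $\mu_i$ we therefore have $p(A)\ge P$ and $p(\iota=i\mid A)\ge0.98$.

Let $t_1=\varepsilon^2/(32d)$, and define $\widehat m_i$ for $0\le i\le n$ as follows.

- For $t\le t_1$, it is the exact denoiser of $\mu_0$. By Girsanov's theorem and joint convexity of KL, the squared error on this interval is at most $(2w)^2t_1/n\le\varepsilon^2/2$.
- For $t>t_1$, it is the atom of $\mu_i$ in direction $v_{\iota(\theta)}$. The index is wrong with probability at most $n\exp(-tr^2/10)$. Since $r\ge Cd/\varepsilon^2$,
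$$\mathbb E|\widehat m_i-m_t|^2\le\mathbb E|\widehat m_i-Y|^2\le9r^2n\exp(-t_1r^2/10)\le\varepsilon^2/2 .$$

So Assumption 1 holds. Moreover, $\widehat m_i(\theta,t)=\widehat m_0(\theta,t)$ unless $\iota(\theta)=i$.

Run a sampler with $Q$ queries on $\widehat m_0$. Its queries and output name at most $Q+1$ indices through $\iota$. For a uniformly random $i$, its output on $\widehat m_i$ therefore has index $i$ with probability at most $(Q+1)/n$. If $Q\le n/20$, this is at most $0.1$, and some $i$ has error at least $0.88$. □
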